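\documentclass[12pt]{article}

\usepackage{amsthm,mathtools,amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EX}{\mathbb{E}^{\Phi}}
\newcommand{\PX}{\mathbb{P}^{\Phi}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\proofpart}[1]{\par\medskip\noindent\# \underline{Part #1.}}

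\title{\Large\bfseries Inference for Fixed Effects Logit Models\\ when Events Interrupt the Panel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Studies of crises and other recurrent events often lose the observations that follow each event. The resulting feedback bias has so far been corrected only in long panels. We ask for which missing-data patterns it can be removed exactly in the fixed effects logit model, when response probabilities depend on past outcomes and on the unobserved effect in an unknown way. For every pattern, we find all moment conditions that hold with a fixed number of periods $T$. Their number is determined by a game between outcomes and selection. If only events cause absences, and these last at most $k$ periods, moment conditions exist if and only if $T \geq k + 2$. They have a closed form and, under a support condition, give global identification and a root-$N$ consistent estimator. In long one-way panels, a weighted version comes arbitrarily close to the variance of the bias-corrected estimator, without any restriction on $N / T$. If instead both outcomes can be followed by a gap of uncertain length, even of at most one period, then for generic regressors there is no moment condition at any $T$.
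\end{abstract}

\section{Introduction}
\label{sec:introduction}

Panels of recurrent events are often interrupted by the events themselves. A country cannot enter a banking crisis while it is in one, and researchers commonly discard the aftermath as well (see, e.g., \citealp{c2016}, and \citealp{go2012}). \citet{cs2026} show that selection of this kind causes feedback bias in fixed effects estimators although the regressors are strictly exogenous. They correct its leading term when $N$ and $T$ grow at the same rate. In their application, each crisis removes the next four observations.

We ask whether this bias can be removed exactly, with $T$ fixed. The logit model is the natural candidate, but the conditional logit estimator is inconsistent under such selection, and the known results on unknown feedback are negative. \citet{bdg2026} show that the logit model has no moment condition that is robust to both heterogeneity and feedback. Their model, however, lets every history be followed by every value of the predetermined variable. With selection, the researcher often knows which gaps can occur, even if nothing is known about their probabilities. We call this knowledge a selection pattern.

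We determine all robust moment conditions for every selection pattern (Theorem \ref{theorem:moments}). Let one player choose the outcomes and another the gaps. For generic regressors, an observation and a later period contribute one moment condition if the first player can force the unit to be observed in that later period, whichever outcome the earlier observation had. There are no other moment conditions. When there are none, the parameters are not identified under the conditions of Theorem \ref{theorem:identification}.

What triggers a gap turns out to matter more than its length. If either outcome may be followed by a single missing period, there is generically no moment condition in a panel of any length. If only events trigger gaps, and these last at most $k$ periods, then $k + 2$ periods are necessary and sufficient for a moment condition. For the latter case, we construct an estimator that is root-$N$ consistent for fixed $T$, with or without time effects (Theorem \ref{theorem:fixed_T}). We also show that exactness costs almost nothing in long one-way panels. A weighted version of the moment conditions is correctly centred for any ratio $N / T$, and its variance can be brought arbitrarily close to that of the bias-corrected estimator (Theorem \ref{theorem:large_T}). Neither estimator requires a model for the duration of the absences.

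\paragraph{Related literature.} \citet{r1960} and \citet{c1980} eliminate the unobserved effect from the static logit model by conditioning. For dynamic logit models, \citet{k2022}, \citet{hw2025}, \citet{d2023}, and \citet{dgkr2026} derive moment conditions of the kind studied by \citet{b2012}. In these papers, the effect of past outcomes is known up to a finite-dimensional parameter. Our algebra builds on \citet{d2023}, who counts moment conditions by partial fractions. A gap of exactly $k$ periods is formally a dynamic logit model whose $k$ lag coefficients equal $- \infty$. For that case, our imputed outcome is a version of the recursion in his Lemma 3 and Corollary 3.1, and our threshold agrees with his $T \geq k + 2$. The new element here is a response process that is unknown and depends on the unobserved effect.

\citet{bdg2026} characterize robust moment conditions under unrestricted feedback by a system of integral equations. The backward induction that we use is a counterpart of their Theorem 2.1 for restricted supports. We solve the resulting system for the logit model under any such restriction with finitely many options. The counts for dynamic logit models and their impossibility result are the two extreme cases. The idea that a lack of moment conditions implies a lack of identification is due to \citet{c2010} and, under feedback, \citet{bdg2023}. Two other related settings are multiple spells, each with its own strictly exogenous regressors \citep{fhh2007}, and Poisson models in which events affect later exposures \citep{fwh2009}. We are not aware of an earlier fixed-$T$ consistent estimator for the logit model with absences of unknown, heterogeneous duration.

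\paragraph{Outline.} Section \ref{sec:model} defines selection patterns and the estimator. Section \ref{sec:theory} states the results, and Section \ref{sec:examples} illustrates them with exact calculations. Section \ref{sec:conclusion} discusses their limits. All proofs are in Appendix \ref{appendix:proofs}.

\paragraph{Notation.} We drop the unit index $i$ where possible. $\PX$ and $\EX$ condition on the unobserved effect $\alpha$ and the strictly exogenous variables $w$. True values carry a superscript $0$, $\norm{\cdot}$ is the Euclidean or spectral norm, and wpa1 stands for with probability approaching one. Throughout, $A \coloneqq \exp(\alpha)$ and $g(\pi) \coloneqq 1 / (1 + \exp(- \pi))$.

\section{Model and Estimator}
\label{sec:model}

For each of $N$ units, we observe $w$ and, in each period $t \in \{1, \ldots, T\}$, a selection indicator $s_{t}$. If $s_{t} = 1$, we record a vector of regressors $z_{t} = x_{t} \in \Real^{K}$ and an outcome $y_{t} \in \{0, 1\}$. If $s_{t} = 0$, we write $z_{t} = \ast$ and set $y_{t} = 0$. We call $y_{t} = 1$ an event, and we set $y_{t} = 0$ for $t \leq 0$. With the history $H_{t} \coloneqq (z_{1}, y_{1}, \ldots, z_{t}, y_{t})$, the model is
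\begin{equation}
\label{eq:model}
\PX(y_{t} = 1 \mid H_{t - 1}, z_{t}) = p_{t} \coloneqq g(x_{t}^{\prime} \beta^{0} + \alpha) \quad \text{on } \{s_{t} = 1\} \, ,
\end{equation}
and we let $q_{t} \coloneqq 1 - p_{t}$. By iterated expectations, \eqref{eq:model} follows from the conditional mean restriction of \citet{cs2026} with a logistic link, imposed given $w$. Time effects enter as coefficients on period dummies. The distribution of $\alpha$ given $w$ is unknown.

\begin{definition}[Selection Pattern]
A \emph{selection pattern} is a known family of nonempty finite sets $\mathcal{Z}_{t}(H_{t - 1}, w) \subset \Real^{K} \cup \{\ast\}$ such that $z_{t} \in \mathcal{Z}_{t}(H_{t - 1}, w)$. A \emph{response rule} specifies the distribution of $z_{t}$ on this set as a function of $(H_{t - 1}, w, \alpha)$. A function of $H_{T}$ is a \emph{robust moment function} at $(w, \beta)$ if it has mean zero for every $\alpha \in \Real$ and every response rule when \eqref{eq:model} holds with $\beta$ in place of $\beta^{0}$.
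\end{definition}

If the regressors are strictly exogenous, then $w = x \coloneqq (x_{1}^{\prime}, \ldots, x_{T}^{\prime})^{\prime}$ and $\mathcal{Z}_{t} \subseteq \{x_{t}, \ast\}$. The pattern then states whether a unit must, may, or cannot be observed after a given history. The definition also covers lagged outcomes and discrete predetermined regressors. Our leading case is the following.

\begin{definition}[Exclusion Pattern]
A pattern with strictly exogenous regressors is an \emph{exclusion pattern of length $k \geq 1$} if $s_{t} = 1$ whenever $y_{t - k} = \cdots = y_{t - 1} = 0$, and if after any event the unit can be missing in all of the next $k$ periods.
\end{definition}

This includes a window of exactly $k$ periods, an episode of random duration at most $k$, and intermittent nonresponse during the $k$ periods after an event. Since $w = x$, the regressors are also observed while the unit is absent, as they are when the researcher imposes the exclusion.

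Under an exclusion pattern, we replace the outcome in period $u \geq k + 1$ by a statistic that is always available. Let $\rho_{ju}(\beta) \coloneqq \exp\{(x_{j} - x_{u})^{\prime} \beta\}$. The \emph{imputed outcome} is
\begin{equation}
\label{eq:imputation}
\tilde{y}_{u}(\beta) \coloneqq \sum_{j = u - k}^{u} y_{j} \prod_{l = u - k}^{j - 1} (1 - y_{l}) \{1 - s_{l} \, \rho_{lu}(\beta)\} \, .
\end{equation}
It is zero if there is no event in the periods $u - k, \ldots, u$. Otherwise, it is the product of $1 - \rho_{lu}(\beta)$ over those of these periods that are observed and precede the first event among them. We insert it into the pairwise comparison that underlies the conditional logit estimator,
\begin{equation}
\label{eq:moment}
m_{tu}(\beta) \coloneqq s_{t} \big[ y_{t} \{1 - \tilde{y}_{u}(\beta)\} - (1 - y_{t}) \, \rho_{tu}(\beta) \, \tilde{y}_{u}(\beta) \big] \, , \qquad u - t > k \, .
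\end{equation}
Let $\mathbf{m}_{i}(\beta)$ stack these functions for unit $i$, multiplied by $\exp(- \norm{x_{i}}^{2})$. This factor can be omitted if the regressors are bounded. With $\mathcal{K}_{ii^{\prime}} \coloneqq \exp(- \norm{x_{i} - x_{i^{\prime}}}^{2} / 2)$ and a parameter space $\mathcal{B}$, our estimator is
\begin{equation}
\label{eq:estimator}
\hat{\beta} \in \argmin_{\beta \in \mathcal{B}} \; \frac{1}{N^{2}} \sum_{i = 1}^{N} \sum_{i^{\prime} = 1}^{N} \mathcal{K}_{ii^{\prime}} \, \mathbf{m}_{i}(\beta)^{\prime} \mathbf{m}_{i^{\prime}}(\beta) \, .
\end{equation}
Objective functions of this type are due to \citet{dl2004} and \citet{lp2013}. Unlike a finite set of instruments, they preserve identification by conditional moments. The kernel does not shrink with $N$.

\section{Identification and Asymptotic Theory}
\label{sec:theory}

\subsection{Assumptions}

Section \ref{sec:moments} needs only the definitions above and the conditions in its statements. For estimation, we add the following.

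\begin{assumption}[Sampling and Support Conditions]
\label{assumption:general}
\leavevmode
\begin{enumerate}[(a)]
\item Sampling: The units are independent and identically distributed and satisfy \eqref{eq:model}. The set $\mathcal{B}$ is compact and convex and has $\beta^{0}$ in its interior.
\item Selection: The pattern is an exclusion pattern of length $k$, and $T \geq k + 2$.
\item Support: One of the following holds.
\begin{enumerate}[(i)]
\item The vectors $x_{t} - x_{u}$, taken over all pairs with $u - t > k$ and all points of the support of $x$ at which $x_{u - k} = \cdots = x_{u}$, span $\Real^{K}$.
\item The index is $x_{t}^{\prime} \beta = v_{t}^{\prime} \theta + \gamma_{t}$ with $\beta = (\theta^{\prime}, \gamma_{2}, \ldots, \gamma_{T})^{\prime}$ and $\gamma_{1} = 0$. The vector $v \coloneqq (v_{1}^{\prime}, \ldots, v_{T}^{\prime})^{\prime}$ has full support, $\theta^{0} \neq 0$, and $\alpha$ is bounded above by a constant.
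\end{enumerate}
\end{enumerate}
\end{assumption}

\begin{remark}[Assumption \ref{assumption:general}]
Part (b) leaves the response rule free. It need not be stationary, mixing, or continuous in $\alpha$. Condition (i) allows for discrete regressors. It also holds if zero is an interior point of the support of the vector of all first differences of the regressors. It resembles the matching condition of \citet{hk2000}, but only the proof of identification uses it, so continuous regressors do not slow the rate of convergence. Condition (ii) covers two-way effects. Its proof uses regressor values at which events are rare.
\end{remark}

\subsection{Moment Conditions}
\label{sec:moments}

Fix a selection pattern, $w$, and $\beta$. The possible histories form a finite tree. The histories $H_{T}$ are its terminal nodes, and the histories $H_{t - 1}$ with $t \leq T$ are its \emph{selection nodes}. A selection node has one child for each $z \in \mathcal{Z}_{t}(H_{t - 1}, w)$. For $z = \ast$, the child is the history $(H_{t - 1}, \ast, 0)$. Otherwise, it is an \emph{outcome node} $n = (H_{t - 1}, z)$, which has the odds factor $\xi_{n} \coloneqq \exp(z^{\prime} \beta)$ and the children $n0$ and $n1$. For $\xi > 0$, define
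\begin{equation}
\label{eq:game}
D_{n}(\xi) \coloneqq
\begin{cases}
0 & \text{if $n$ is terminal,} \\
\min \{D_{c}(\xi) \colon c \text{ is a child of } n\} & \text{if $n$ is a selection node,} \\
\ind\{\xi_{n} = \xi\} + \max\{D_{n0}(\xi), D_{n1}(\xi)\} & \text{if $n$ is an outcome node.}
\end{cases}
\end{equation}
This is the value of a zero-sum game that starts at $n$. The payoff is the number of observations with odds factor $\xi$. The maximizer chooses the outcomes, and the minimizer chooses the elements of $\mathcal{Z}_{t}$. Let
\begin{equation}
\label{eq:count}
M(w, \beta) \coloneqq \sum_{\text{outcome nodes } n} \; \sum_{\xi > 0} \min\{D_{n0}(\xi), D_{n1}(\xi)\} \, .
\end{equation}
For a function $D \colon (0, \infty) \to \{0, 1, \ldots\}$ with finite support, let $\mathcal{R}(D)$ be the span of the constant function and the functions $A \mapsto (1 + A \xi)^{- j}$ with $1 \leq j \leq D(\xi)$. A function of the terminal nodes below $n$ is \emph{unbiased for $f$ from $n$} if, when the process starts at $n$, its mean is $f(A)$ for every $\alpha$ and every response rule.

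\begin{theorem}[Robust Moment Functions]
\label{theorem:moments}
\leavevmode
\begin{enumerate}[(a)]
\item A function that is unbiased for $f$ from a node $n$ exists if and only if $f \in \mathcal{R}(D_{n})$.
\item The robust moment functions form a space of dimension $M(w, \beta)$. A basis is obtained by choosing, for each outcome node $n$, each $\xi$, and each $1 \leq j \leq \min\{D_{n0}(\xi), D_{n1}(\xi)\}$, one function that is unbiased for $(1 + A \xi)^{- j}$ from $n1$, is unbiased for $- A \xi_{n} (1 + A \xi)^{- j}$ from $n0$, and vanishes on the histories that do not pass through $n$.
\end{enumerate}
\end{theorem}

\begin{remark}[Theorem \ref{theorem:moments}]
\leavevmode
\begin{enumerate}[(a)]
\item If every $\mathcal{Z}_{t}$ is a singleton, the minimizer has no choice. In the first-order dynamic logit model with generic regressors, the maximizer can reach each of $2T - 1$ odds factors once. The $2^{T}$ histories then leave the known $2^{T} - 2T$ moment conditions (see \citealp[Theorem 1]{d2023}).
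\item If every $\mathcal{Z}_{t}$ with $t \geq 2$ contains $\ast$ or two elements with different odds factors, the minimizer can avoid any given $\xi$, and $M = 0$. This is the finite-support form of the impossibility result of \citet{bdg2026}. It includes nonresponse that is possible in every period.
\end{enumerate}
\end{remark}

The next two results solve the game for patterns between these extremes. We say that the indices are distinct if $x_{1}^{\prime} \beta, \ldots, x_{T}^{\prime} \beta$ are pairwise different.

\begin{proposition}[Exclusion Patterns]
\label{proposition:exclusion}
Consider an exclusion pattern of length $k$.
\begin{enumerate}[(a)]
\item Under every response rule, $\EX[\tilde{y}_{u}(\beta^{0}) \mid H_{u - k - 1}] = p_{u}$ for $u \geq k + 1$, and $\EX[m_{tu}(\beta^{0}) \mid H_{t - 1}, z_{t}] = 0$ for $u - t > k$.
\item For every $x$ and $\beta$, $M(x, \beta) > 0$ if and only if $T \geq k + 2$.
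\item If the indices are distinct, the functions $\ind\{(H_{t - 1}, z_{t}) = n\} \, m_{tu}(\beta)$, where $n$ is an outcome node in period $t$ and $u - t > k$, are a basis of the robust moment functions.
\end{enumerate}
\end{proposition}

\begin{remark}[Proposition \ref{proposition:exclusion}]
\leavevmode
\begin{enumerate}[(a)]
\item Once $\beta^{0}$ is identified, so is $\E[p_{u}] = \E[\tilde{y}_{u}(\beta^{0})]$. This average includes the units that are absent in period $u$.
\item The proof of (a) uses only that $s_{u} = 1$ if there was no event in the preceding $k$ periods. Late entry, scheduled exit, and scheduled gaps can therefore be added. If $d_{u}$ is the design indicator of \citet{cs2026} and is part of $w$, the function $d_{u} m_{tu}(\beta^{0})$ still has mean zero.
\end{enumerate}
\end{remark}

To let both outcomes trigger gaps, take nonempty sets $\mathcal{J}_{0}, \mathcal{J}_{1} \subseteq \{1, 2, \ldots\} \cup \{\infty\}$. In the \emph{waiting-time pattern} $(\mathcal{J}_{0}, \mathcal{J}_{1})$, the regressors are strictly exogenous, $s_{1} = 1$, and the possible times from an observation with outcome $y$ to the next observation are the elements of $\mathcal{J}_{y}$. Observations after period $T$ are not recorded.

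\begin{proposition}[Waiting-Time Patterns]
\label{proposition:waiting}
Let the indices be distinct. A waiting-time pattern has a nonzero robust moment function for some $T$ if and only if one of $\mathcal{J}_{0}$ and $\mathcal{J}_{1}$ is a singleton $\{a\}$ with $a < \infty$ and the other is a finite set of integers that are all congruent modulo $a$.
\end{proposition}

Locally, the robust moment functions carry all the information about $\beta^{0}$. We call $\beta$ \emph{observationally equivalent} to $\beta^{0}$ if it generates the true distribution of $(w, H_{T})$ together with some distribution of $\alpha$ given $w$ and some response rule for the same pattern.

\begin{theorem}[Local Identified Set]
\label{theorem:identification}
Let $w$ have finite support, let $\alpha$ have infinite support given each $w$, and let the true response rule give positive probability to every element of every $\mathcal{Z}_{t}$. Then $\beta^{0}$ has a neighbourhood in which the following hold.
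\begin{enumerate}[(a)]
\item If $M(w, \beta) = M(w, \beta^{0})$ for all $w$, then $\beta$ is observationally equivalent to $\beta^{0}$ if and only if, for each $w$, every robust moment function at $(w, \beta)$ has mean zero under the true distribution of $H_{T}$ given $w$.
\item If $M(w, \beta^{0}) = 0$ for all $w$, then every $\beta$ is observationally equivalent to $\beta^{0}$.
\end{enumerate}
\end{theorem}

\subsection{Asymptotic Distribution}

Let $\dot{\mathbf{m}}_{i} \coloneqq \partial \mathbf{m}_{i}(\beta^{0}) / \partial \beta^{\prime}$ and $\Gamma_{i} \coloneqq \E[\mathcal{K}_{ii^{\prime}} \dot{\mathbf{m}}_{i^{\prime}} \mid x_{i}]$ for $i^{\prime} \neq i$.

\begin{theorem}[Asymptotic Distribution of $\hat{\beta}$]
\label{theorem:fixed_T}
Under Assumption \ref{assumption:general}, $\beta^{0}$ is the only $\beta \in \Real^{K}$ with $\E[\mathbf{m}_{i}(\beta) \mid x_{i}] = 0$ almost surely. As $N \to \infty$ with $T$ fixed,
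\begin{equation*}
\sqrt{N} \, (\hat{\beta} - \beta^{0}) \xrightarrow{d} \mathcal{N}(0, G^{- 1} \Sigma \, G^{- 1}) \, ,
\end{equation*}
where $G \coloneqq \E[\Gamma_{i}^{\prime} \dot{\mathbf{m}}_{i}]$ and $\Sigma \coloneqq \E[\Gamma_{i}^{\prime} \mathbf{m}_{i}(\beta^{0}) \mathbf{m}_{i}(\beta^{0})^{\prime} \Gamma_{i}]$ are positive definite.
\end{theorem}

\begin{remark}[Theorem \ref{theorem:fixed_T}]
The number of periods cannot be reduced. Condition (i) is compatible with regressors of finite support. For those, Proposition \ref{proposition:exclusion} (b) shows that $\beta^{0}$ is not identified under the conditions of Theorem \ref{theorem:identification} if $T \leq k + 1$. With a four-year window, six years suffice and five do not.
\end{remark}

\subsection{Long Panels}

The imputed outcome is not an observed outcome, so one might expect exact moment conditions to be less precise than a bias correction. We now show that the loss can be made negligible when $T$ is large.

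\begin{assumption}[Long Panels]
\label{assumption:long}
Parts (a) and (b) of Assumption \ref{assumption:general} hold for a process that is defined for all $t \geq 1$, with $w = (x_{1}, x_{2}, \ldots)$ and with $K$ and $k$ fixed. The variables $\abs{\alpha}$ and $\norm{x_{t}}$ are bounded by a constant. As $T \to \infty$,
\begin{equation*}
\frac{1}{T} \sum_{t = 1}^{T} s_{t} p_{t} q_{t}
\begin{pmatrix} 1 & x_{t}^{\prime} \\ x_{t} & x_{t} x_{t}^{\prime} \end{pmatrix}
\xrightarrow{p}
\Omega = \begin{pmatrix} \Omega_{0} & \Omega_{1}^{\prime} \\ \Omega_{1} & \Omega_{2} \end{pmatrix} \, ,
\end{equation*}
where $\Omega$ may be random, and $W \coloneqq \E[\Omega_{2} - \Omega_{1} \Omega_{1}^{\prime} / \Omega_{0}]$ is positive definite.
\end{assumption}

As in the forward deviations of \citet{ab1995}, we use early periods to build instruments and late periods to eliminate the unobserved effect. Fix $\epsilon \in (0, 1)$, and let $T_{0} \coloneqq \lfloor \sqrt{T} \rfloor$, $T_{1} \coloneqq \lfloor (1 - \epsilon) T \rfloor$, and $\mathcal{U} \coloneqq \{T_{1} + k + 1, \ldots, T\}$. For each unit and each $\beta$, let $\hat{\alpha}$ be the unique solution of
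\begin{equation}
\label{eq:pilot}
\sum_{t = 1}^{T_{0}} \{y_{t} - s_{t} \, g(x_{t}^{\prime} \beta + \hat{\alpha})\} - \hat{\alpha} = 0 \, .
\end{equation}
Let $\hat{p}_{t} \coloneqq g(x_{t}^{\prime} \beta + \hat{\alpha})$ and $\hat{q}_{t} \coloneqq 1 - \hat{p}_{t}$, and let $\hat{\mathfrak{x}}$ be the average of $x_{1}, \ldots, x_{T_{0}}$ with weights $s_{t} \hat{p}_{t} \hat{q}_{t}$. Define
\begin{equation}
\label{eq:weighted}
\psi(\beta) \coloneqq \frac{1}{\sum_{u \in \mathcal{U}} \hat{q}_{u}} \sum_{t = T_{0} + 1}^{T_{1}} \sum_{u \in \mathcal{U}} \hat{q}_{t} \, (x_{t} - \hat{\mathfrak{x}}) \, m_{tu}(\beta) \, .
\end{equation}
The weights are functions of $H_{T_{0}}$ and $x$. By Proposition \ref{proposition:exclusion} (a), $\psi(\beta^{0})$ therefore has mean exactly zero. Let $G_{T} \coloneqq - T^{- 1} \E[\partial \psi(\beta^{0}) / \partial \beta^{\prime}]$, $\Sigma_{T} \coloneqq T^{- 1} \E[\psi(\beta^{0}) \psi(\beta^{0})^{\prime}]$, and $V_{T} \coloneqq G_{T}^{- 1} \Sigma_{T} (G_{T}^{- 1})^{\prime}$.

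\begin{theorem}[Asymptotic Distribution in Long Panels]
\label{theorem:large_T}
Under Assumption \ref{assumption:long}, there are a constant $T^{\ast}$ and a fixed ball around $\beta^{0}$ with the following property. Along every sequence with $N \to \infty$ and $T \geq T^{\ast}$, the equation $\sum_{i = 1}^{N} \psi_{i}(\beta) = 0$ has exactly one solution $\tilde{\beta}$ in the ball wpa1, and
\begin{equation*}
V_{T}^{- 1 / 2} \sqrt{NT} \, (\tilde{\beta} - \beta^{0}) \xrightarrow{d} \mathcal{N}(0, I_{K}) \, .
\end{equation*}
Moreover, $V_{T} \to (1 - \epsilon)^{- 1} W^{- 1}$ as $T \to \infty$.
\end{theorem}

\begin{remark}[Theorem \ref{theorem:large_T}]
Under the mixing condition of \citet{cs2026}, $\Omega$ is a function of $(\alpha, w)$, and $W$ is their $\overline{W}_{\infty}$ for the one-way logit model. Their bias-corrected estimator thus has asymptotic variance $W^{- 1}$. Like \citet{fw2016}, they let $N / T$ converge to a positive constant. Theorem \ref{theorem:large_T} lets $T$ stay fixed or grow at any rate, and $\epsilon$ can be taken arbitrarily small. The solution $\tilde{\beta}$ is, wpa1, the one closest to any consistent preliminary estimator.
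\end{remark}

\section{Examples}
\label{sec:examples}

\begin{example}[Inconsistency of the Conditional Logit Estimator]
Let $T = 3$, and let each event remove exactly one period. We write the possible histories as $1{\ast}1$, $1{\ast}0$, $01{\ast}$, $001$, and $000$. Up to scale, the only robust moment function is
\begin{equation*}
m_{13} = \ind\{1{\ast}0\} - \rho_{13} \, \ind\{01{\ast}\} - \rho_{13} (1 - \rho_{23}) \, \ind\{001\} \, .
\end{equation*}
Suppose that $(x_{1}, x_{2}, x_{3}) = (1, 0, 0)$, that $\beta^{0} = 0$, and that all units have the event probability $p = 1 - q$. The three histories in $m_{13}$ have probabilities $pq$, $pq$, and $pq^{2}$. With $\xi = \exp(\beta)$, the conditional logit estimator on the observed cells assigns them the likelihoods $\xi / (1 + \xi)$, $1 / (1 + \xi)$, and $1 / (2 + \xi)$. Its population first-order condition is $(1 - \xi) / (1 + \xi) = q \xi / (2 + \xi)$, or $\xi (1 + \xi) = 2 / (1 + q)$. The true odds ratio is one, but the estimate converges to $0.758$ for $p = 1 / 2$, and this limit tends to $0.618$ as $p \to 0$. The estimator based on $m_{13}$ is the ratio of the frequencies of $1{\ast}0$ and $01{\ast}$, which converges to one.
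\end{example}

\begin{example}[Gaps of One Period]
Suppose that a unit is never missing twice in a row. If only events can be followed by a gap, then $(\mathcal{J}_{0}, \mathcal{J}_{1}) = (\{1\}, \{1, 2\})$, and Theorem \ref{theorem:fixed_T} applies with $T = 3$. If both outcomes can, then $\mathcal{J}_{0} = \mathcal{J}_{1} = \{1, 2\}$. With distinct indices, Proposition \ref{proposition:waiting} gives $M = 0$ for every $T$. Under the conditions of Theorem \ref{theorem:identification}, no fixed number of periods then identifies $\beta^{0}$.
\end{example}

\begin{example}[The Complementary Log-Log Link]
The application in \citet{cs2026} uses the link $1 - \exp(- \exp(\pi))$, for which our results have no counterpart. Let the regressors be strictly exogenous, and let the $2^{T}$ subset sums of $\xi_{t} \coloneqq \exp(x_{t}^{\prime} \beta)$ be distinct. Under a nonrandom response rule, $H_{T}$ is a function of $T$ independent complete-data outcomes $y_{t}^{\ast}$. Every function of $H_{T}$ is then a linear combination of the products $\prod_{t \in \mathcal{I}} (1 - y_{t}^{\ast})$ with $\mathcal{I} \subseteq \{1, \ldots, T\}$. Their means $\exp(- A \sum_{t \in \mathcal{I}} \xi_{t})$ are linearly independent functions of $A$. A robust moment function therefore vanishes under each such rule, and hence everywhere.
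\end{example}

\section{Concluding Remarks}
\label{sec:conclusion}

Whether feedback through selection can be removed from the logit model exactly is decided by the recursion \eqref{eq:game}. For absences of bounded length that follow events, it can be removed with a closed-form moment condition and without modelling the absences. This gives applied work on recurrent events a reason to prefer the logistic link, and a check on bias corrections in panels that are too short for them to be reliable.

Our estimators require a known bound on the absences and strictly exogenous regressors that are observed throughout. The correction of \citet{cs2026} needs neither and covers other links, so it remains the more widely applicable method when $N$ and $T$ are comparable. Theorem \ref{theorem:large_T} does not allow a growing number of time effects, and we have not studied finite-sample performance. The factors in \eqref{eq:imputation} can be large if the index varies strongly within a window, so the weighting of the moment conditions is likely to matter in small samples.

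\clearpage
\appendix
\begin{center}
\LARGE\bfseries Appendix
\end{center}

\section{Proofs}
\label{appendix:proofs}

\begin{proof}[Proof of Theorem \ref{theorem:moments}]
Write $\abs{D} \coloneqq \sum_{\xi} D(\xi)$, and let $\wedge$ and $\vee$ denote pointwise minima and maxima. By partial fractions, $\mathcal{R}(D)$ consists of the real rational functions of $A$ that stay bounded as $A \to \infty$ and whose only poles are at the points $- 1 / \xi$, with order at most $D(\xi)$. Hence $\dim \mathcal{R}(D) = \abs{D} + 1$ and $\mathcal{R}(D) \cap \mathcal{R}(D^{\prime}) = \mathcal{R}(D \wedge D^{\prime})$.

For a node $n$, let $\mathcal{E}_{n}$ be the space of functions $\phi$ of the terminal nodes below $n$ whose mean, starting at $n$, does not depend on the response rule for any $\alpha$. Let $E_{n} \phi$ be this mean as a function of $A$. We show by backward induction that the linear map $E_{n}$ has image $\mathcal{R}(D_{n})$, and that the functions in (b) that belong to outcome nodes at or below $n$ are a basis of its kernel. At the root, the kernel is the space of robust moment functions. Both claims are immediate at terminal nodes. Part 1 treats selection nodes and Part 2 outcome nodes. We write $\phi_{c}$ for the restriction of $\phi$ to the terminal nodes below a child $c$.

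\proofpart{1} Let $n$ be a selection node. A response rule can choose any child with probability one and continue arbitrarily. Hence $\phi \in \mathcal{E}_{n}$ if and only if $\phi_{c} \in \mathcal{E}_{c}$ for every child $c$ and all $E_{c} \phi_{c}$ coincide. The restrictions have disjoint domains and can be chosen separately. So the image of $E_{n}$ is $\bigcap_{c} \mathcal{R}(D_{c}) = \mathcal{R}(D_{n})$, and its kernel is the direct sum of the kernels of the maps $E_{c}$.

\proofpart{2} Let $n$ be an outcome node. Both outcomes have positive probability, and the response rule can be varied below one child while it is held fixed below the other. Hence $\phi \in \mathcal{E}_{n}$ if and only if $\phi_{n0} \in \mathcal{E}_{n0}$ and $\phi_{n1} \in \mathcal{E}_{n1}$. With $f_{y} \coloneqq E_{ny} \phi_{ny}$,
\begin{equation*}
E_{n} \phi = F(f_{0}, f_{1}) \coloneqq \frac{f_{0} + A \xi_{n} f_{1}}{1 + A \xi_{n}} \, .
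\end{equation*}
By induction, $(f_{0}, f_{1})$ ranges over $\mathcal{R}(D_{n0}) \times \mathcal{R}(D_{n1})$. The function $F(f_{0}, f_{1})$ is bounded as $A \to \infty$, and its pole at $- 1 / \xi$ has order at most $D_{n}(\xi)$. So $F$ maps into $\mathcal{R}(D_{n})$.

We have $F(f_{0}, f_{1}) = 0$ if and only if $f_{0} = - A \xi_{n} f_{1}$. Multiplication by $A$ does not change the order of a pole at $- 1 / \xi$. Therefore, $f_{1} \in \mathcal{R}(D_{n1})$ and $A f_{1} \in \mathcal{R}(D_{n0})$ hold together if and only if $f_{1} \in \mathcal{R}(D_{n0} \wedge D_{n1})$ and $f_{1} \to 0$ as $A \to \infty$. The kernel of $F$ thus has the basis given by $f_{1} = (1 + A \xi)^{- j}$ with $1 \leq j \leq (D_{n0} \wedge D_{n1})(\xi)$. The rank of $F$ is
\begin{equation*}
\abs{D_{n0}} + \abs{D_{n1}} + 2 - \abs{D_{n0} \wedge D_{n1}} = \abs{D_{n0} \vee D_{n1}} + 2 = \abs{D_{n}} + 1 \, ,
\end{equation*}
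so its image is all of $\mathcal{R}(D_{n})$.

Finally, $\phi \mapsto (f_{0}, f_{1})$ maps the kernel of $E_{n}$ onto the kernel of $F$, and the null space of this map is the direct sum of the kernels of $E_{n0}$ and $E_{n1}$. Bases of these two kernels, together with one preimage of each basis element of the kernel of $F$, are therefore a basis of the kernel of $E_{n}$. These preimages are the functions in (b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{proposition:exclusion}]
Part 1 computes the mean of $m_{tu}(\beta)$ for every $\beta$, which proves (a) and is used again later. Part 2 proves (b) and (c).

\proofpart{1} Fix $u$ and $\beta$. Write $\rho_{j} \coloneqq \rho_{ju}(\beta)$, $\rho_{j}^{0} \coloneqq \rho_{ju}(\beta^{0})$, and $\delta_{j} \coloneqq (x_{j} - x_{u})^{\prime} (\beta - \beta^{0})$, so that $\rho_{j} = \rho_{j}^{0} e^{\delta_{j}}$. The logistic link gives
\begin{equation}
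\label{eq:odds}
q_{j} \, \rho_{j}^{0} \, p_{u} = p_{j} \, q_{u} \, .
\end{equation}
Let $\Pi_{j} \coloneqq \prod_{l = u - k}^{j - 1} (1 - y_{l}) (1 - s_{l} \rho_{l})$. Then $\Pi_{u - k} = 1$. Also, $\Pi_{u + 1} = 0$, because either there is an event in $u - k, \ldots, u - 1$, or $s_{u} \rho_{u} = 1$. Summing $\Pi_{j} - \Pi_{j + 1} = \Pi_{j} \{y_{j} + s_{j} (1 - y_{j}) \rho_{j}\}$ over $j$ gives the second of the identities
\begin{equation*}
\tilde{y}_{u}(\beta) = \sum_{j = u - k}^{u} s_{j} \Pi_{j} \, y_{j} \, , \qquad 1 - \tilde{y}_{u}(\beta) = \sum_{j = u - k}^{u} s_{j} \Pi_{j} \, (1 - y_{j}) \rho_{j} \, .
\end{equation*}
We multiply the second by $p_{u}$ and subtract $q_{u}$ times the first. Given $w$, the variable $s_{j} \Pi_{j}$ is a function of $(H_{j - 1}, z_{j})$. So \eqref{eq:model}, \eqref{eq:odds}, and $\delta_{u} = 0$ yield
\begin{equation}
\label{eq:imputation_bias}
p_{u} - \EX[\tilde{y}_{u}(\beta) \mid H_{u - k - 1}] = q_{u} \sum_{j = u - k}^{u - 1} (e^{\delta_{j}} - 1) \, p_{j} \, \EX[s_{j} \Pi_{j} \mid H_{u - k - 1}] \, .
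\end{equation}
At $\beta = \beta^{0}$, the right-hand side is zero. For $t \leq u - k - 1$, it follows that $\EX[m_{tu}(\beta^{0}) \mid H_{t - 1}, z_{t}] = s_{t} (p_{t} q_{u} - q_{t} \rho_{t}^{0} p_{u}) = 0$. This proves (a).

For general $\beta$, let $\kappa \coloneqq \PX(s_{t} = 1) \, p_{t} q_{u}$ and $\omega_{j}^{y} \coloneqq \EX[s_{j} \Pi_{j} \mid s_{t} = 1, y_{t} = y]$. We have $\kappa > 0$, because a unit without earlier events is observed. By \eqref{eq:odds} and \eqref{eq:imputation_bias}, $\EX[m_{tu}(\beta)] = \kappa B$, where
\begin{equation}
\label{eq:moment_mean}
B \coloneqq 1 - e^{\delta_{t}} + \sum_{j = u - k}^{u - 1} (e^{\delta_{j}} - 1) \big(\omega_{j}^{1} \, p_{j} + e^{\delta_{t}} \, \omega_{j}^{0} \, q_{j} \rho_{j}^{0}\big) \, .
\end{equation}

\proofpart{2} Let $n$ be an outcome node in period $t$, and let $\xi_{u} \coloneqq \exp(x_{u}^{\prime} \beta)$. If $t + k < u \leq T$, the maximizer forces an observation in period $u$ from either child of $n$ by always choosing zero. Hence $\min\{D_{n0}(\xi_{u}), D_{n1}(\xi_{u})\} \geq 1$, and $M > 0$ if $T \geq k + 2$. From $n1$, the minimizer can skip the periods $t + 1, \ldots, t + k$. If $T \leq k + 1$, no period remains, so that $D_{n1} = 0$ for all $n$ and $M = 0$. This proves (b).

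If the indices are distinct, the same two strategies show that $\min\{D_{n0}(\xi_{u}), D_{n1}(\xi_{u})\} = \ind\{u - t > k\}$. By (a), applied with $\beta$ as the true value, $1 - \tilde{y}_{u}(\beta)$ is unbiased for $(1 + A \xi_{u})^{- 1}$ from $n1$, and $- \rho_{tu}(\beta) \tilde{y}_{u}(\beta)$ is unbiased for $- A \xi_{n} (1 + A \xi_{u})^{- 1}$ from $n0$. Theorem \ref{theorem:moments} (b) gives (c).
\end{proof}

\begin{proof}[Proof of Proposition \ref{proposition:waiting}]
Define a set $\mathcal{T}$ of nonnegative integers recursively. It contains zero, and it contains $l \geq 1$ if and only if $l - \mathcal{J}_{0} \subseteq \mathcal{T}$ or $l - \mathcal{J}_{1} \subseteq \mathcal{T}$. Let $n$ be an outcome node in period $t \leq u \leq T$. From $ny$, the minimizer in effect chooses a waiting time in $\mathcal{J}_{y}$. By induction on $u - t$ in \eqref{eq:game}, $D_{ny}(\xi_{u}) = \ind\{u - t - \mathcal{J}_{y} \subseteq \mathcal{T}\}$ and $D_{n}(\xi_{u}) = \ind\{u - t \in \mathcal{T}\}$. Hence $M > 0$ for some $T$ if and only if some $l$ satisfies
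\begin{equation}
\label{eq:both}
l - \mathcal{J}_{0} \subseteq \mathcal{T} \quad \text{and} \quad l - \mathcal{J}_{1} \subseteq \mathcal{T} \, .
\end{equation}

Suppose that \eqref{eq:both} holds. Then both sets are bounded by $l$, and $\mathcal{T}$ has a smallest positive element $a$. For some $y$, we have $a - \mathcal{J}_{y} \subseteq \{0\}$, that is, $\mathcal{J}_{y} = \{a\}$. Let $\mathcal{J}$ be the other set, and suppose that it has two elements that are not congruent modulo $a$. If all elements of $\mathcal{T}$ below some $l^{\prime} \geq 1$ are multiples of $a$, then $l^{\prime} - \mathcal{J} \not\subseteq \mathcal{T}$, and $l^{\prime} \in \mathcal{T}$ requires $l^{\prime} - a \in \mathcal{T}$. By induction, $\mathcal{T}$ contains only multiples of $a$, and $l^{\prime} - \mathcal{J} \subseteq \mathcal{T}$ never holds. This contradicts \eqref{eq:both}.

Conversely, let the sets be $\{a\}$ and $\mathcal{J}$ as in the statement, and let $b \coloneqq \max \mathcal{J}$. All nonnegative multiples of $a$ belong to $\mathcal{T}$, and $b - \mathcal{J}$ consists of such multiples. Hence $b \in \mathcal{T}$, and $l = a + b$ satisfies \eqref{eq:both}.
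\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:identification}]
The moment conditions in (a) are necessary by iterated expectations. For the remaining claims, we can fix $w$, because it has finite support. A pure rule $\sigma$ chooses one child at each selection node, so there are finitely many pure rules. Let $P(\beta, \alpha, \sigma)$ be the vector of probabilities of the terminal nodes, and let $\mathcal{L}_{\beta}$ be the span of these vectors over $(\alpha, \sigma)$. Given $\alpha$, any response rule is a mixture of pure rules, obtained by drawing the choices at all selection nodes independently in advance. Hence the robust moment functions are the orthogonal complement of $\mathcal{L}_{\beta}$. Moreover, the true probabilities are
\begin{equation}
\label{eq:mixture}
P^{0} = \E\Big[\sum_{\sigma} \lambda(\sigma, \alpha) \, P(\beta^{0}, \alpha, \sigma) \Bigm| w \Big] \quad \text{with} \quad \lambda(\sigma, \alpha) > 0 \, .
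\end{equation}

\proofpart{1} Let $\mathcal{C}$ be the convex cone generated by the vectors $P(\beta^{0}, \alpha, \sigma)$. We claim that $P^{0}$ is interior to $\mathcal{C}$ relative to $\mathcal{L}_{\beta^{0}}$. Otherwise, there is a nonzero $\phi \in \mathcal{L}_{\beta^{0}}$ with $\phi^{\prime} P \geq 0$ for all $P \in \mathcal{C}$ and $\phi^{\prime} P^{0} \leq 0$. By \eqref{eq:mixture}, $\phi^{\prime} P(\beta^{0}, \alpha, \sigma) = 0$ for every $\sigma$ and almost every $\alpha$, hence for infinitely many $\alpha$. This function is rational in $A$ and so vanishes identically. Then $\phi$ is orthogonal to $\mathcal{L}_{\beta^{0}}$, a contradiction.

\proofpart{2} Let $d \coloneqq \dim \mathcal{L}_{\beta^{0}}$, and choose $d$ generators that are a basis. By Part 1, we can subtract a small multiple of their sum from $P^{0}$ without leaving $\mathcal{C}$. Hence $P^{0} = \sum_{l} \lambda_{l} P(\beta^{0}, \alpha_{l}, \sigma_{l})$ is a finite sum with positive weights whose first $d$ vectors are this basis. For $\beta$ near $\beta^{0}$, the matrix with columns $P(\beta, \alpha_{l}, \sigma_{l})$, $l \leq d$, has its smallest singular value bounded away from zero.

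In case (a), $\dim \mathcal{L}_{\beta} = d$, and the moment conditions state that $P^{0} \in \mathcal{L}_{\beta}$. In case (b), these $d$ columns span the whole space. In both cases, they span a space that contains $P^{0} - \sum_{l} \lambda_{l} P(\beta, \alpha_{l}, \sigma_{l})$. This difference tends to zero as $\beta \to \beta^{0}$, so it can be absorbed by changes in $\lambda_{1}, \ldots, \lambda_{d}$ that keep them positive. The new weights sum to one, because all vectors involved are probability vectors. Now draw $(\alpha_{l}, \sigma_{l})$ with these weights. The resulting process respects the pattern, satisfies \eqref{eq:model} with $\beta$ by iterated expectations, and has the probabilities $P^{0}$.
\end{proof}

The last two proofs use an information identity. Let $\phi(\beta)$ be differentiable in $\beta$ and a robust moment function at every $\beta$. Given $\alpha$, $w$, and the response rule, its mean under $\beta$ is a finite sum that is identically zero in $\beta$. Differentiating this sum gives
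\begin{equation}
\label{eq:information}
\EX[\partial \phi(\beta^{0}) / \partial \beta^{\prime}] = - \EX[\phi(\beta^{0}) S^{\prime}] \, , \qquad S \coloneqq \sum_{t = 1}^{T} s_{t} x_{t} (y_{t} - p_{t}) \, .
\end{equation}

\begin{proof}[Proof of Theorem \ref{theorem:fixed_T}]
Part 1 proves global identification, Part 2 a rank condition, and Part 3 the limit.

\proofpart{1} Let $\beta \neq \beta^{0}$. Recall that $\EX[m_{tu}(\beta)] = \kappa B$ with $\kappa > 0$ and $B$ as in \eqref{eq:moment_mean}. It suffices to find a pair $(t, u)$ and a neighbourhood of a support point of the regressors on which $B$ has one strict sign for all admissible $\alpha$ and all response rules. We use the bound $\abs{\omega_{j}^{y}} \leq \prod_{l = u - k}^{u - 1} \max(1, \rho_{l})$, which depends on neither.

Suppose that a support point has $\delta_{u - k} = \cdots = \delta_{u - 1} = 0$ and $\delta_{t} \neq 0$. Near this point, the sum in \eqref{eq:moment_mean} is uniformly small, so $B$ has the sign of $1 - e^{\delta_{t}}$. Such a point exists under (i). It also exists under (ii) if $\theta \neq \theta^{0}$, because $v$ has full support.

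It remains to consider (ii) with $\theta = \theta^{0}$. Then the $\delta_{j}$ do not depend on $v$. Take $t = 1$. The sets $\{u - k, \ldots, u\}$ with $k + 2 \leq u \leq T$ cover $\{2, \ldots, T\}$, and $\gamma_{1} = \gamma_{1}^{0}$. So we can choose $u$ such that $\delta_{1}, \delta_{u - k}, \ldots, \delta_{u - 1}$ are not all zero. Replace every $v_{j}$ by $v_{j} - \lambda \theta^{0}$. This leaves the $\rho_{j}$ and $\rho_{j}^{0}$ unchanged. As $\lambda \to \infty$, all $p_{j}$ tend to zero, uniformly over the admissible $\alpha$ and over $v$ in bounded sets. Given $y_{1} = 0$, the probability that there is no event, in which case all periods are observed, then tends to one. Hence $\omega_{j}^{0} \to \prod_{l = u - k}^{j - 1} (1 - \rho_{l})$ and
\begin{equation}
\label{eq:rare}
B \to 1 - e^{\delta_{1}} + e^{\delta_{1}} \sum_{j = u - k}^{u - 1} (1 - e^{- \delta_{j}}) \, \rho_{j} \prod_{l = u - k}^{j - 1} (1 - \rho_{l}) \, ,
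\end{equation}
with the same uniformity and uniformly over response rules. The polynomials $1$ and $\rho_{j} \prod_{l = u - k}^{j - 1} (1 - \rho_{l})$ have different degrees, and their coefficients are not all zero. Since $\theta^{0} \neq 0$, the vector $(\rho_{u - k}, \ldots, \rho_{u - 1})$ ranges over $(0, \infty)^{k}$ as $v$ varies. The limit is therefore bounded away from zero on some ball of values of $v$. For large $\lambda$, the shifted ball is the required neighbourhood.

\proofpart{2} Let $b \neq 0$, and now let $\delta_{j} \coloneqq (x_{j} - x_{u})^{\prime} b$. Differentiating \eqref{eq:moment_mean} at $\beta^{0}$ in the direction $b$ gives
\begin{equation*}
\EX[\partial m_{tu}(\beta^{0}) / \partial \beta^{\prime}] \, b = \kappa \Big\{ - \delta_{t} + \sum_{j = u - k}^{u - 1} \delta_{j} \big(\omega_{j}^{1} \, p_{j} + \omega_{j}^{0} \, q_{j} \rho_{j}^{0}\big) \Big\} \, ,
\end{equation*}
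with $\omega_{j}^{y}$ evaluated at $\beta^{0}$. Under (i), and under (ii) if the $\theta$-component of $b$ is nonzero, the term in braces has the sign of $- \delta_{t}$ near a support point chosen as in Part 1. In the remaining case, the shift in Part 1 gives the limit $- \delta_{1} + \sum_{j} \delta_{j} \rho_{j}^{0} \prod_{l = u - k}^{j - 1} (1 - \rho_{l}^{0})$ in place of \eqref{eq:rare}, which is again a nonzero polynomial for some $u$. Hence $\E[\dot{\mathbf{m}}_{i} \mid x_{i}] \, b \neq 0$ with positive probability.

\proofpart{3} The functions $m_{tu}(\beta)$ are polynomials in the $\rho_{ju}(\beta)$. Because of the factor $\exp(- \norm{x_{i}}^{2})$, the vector $\mathbf{m}_{i}(\beta)$ and its first two derivatives are bounded on $\mathcal{B}$ by a constant. Let $\mathcal{H}$ be the $L^{2}$ space of complex vector-valued functions of $\zeta \in \Real^{KT}$ under the standard normal distribution, with the real part of the usual inner product. Define $\mu_{i}(\beta) \in \mathcal{H}$ by $\zeta \mapsto \mathbf{m}_{i}(\beta) \exp(\mathrm{i} \zeta^{\prime} x_{i})$. Let $\bar{\mu}(\beta)$ be its sample average and $\mu(\beta)$ its mean. The objective function in \eqref{eq:estimator} equals $\norm{\bar{\mu}(\beta)}_{\mathcal{H}}^{2}$.

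By the uniqueness theorem for Fourier transforms, $\mu(\beta) = 0$ if and only if $\E[\mathbf{m}_{i}(\beta) \mid x_{i}] = 0$ almost surely. By Proposition \ref{proposition:exclusion} (a) and Part 1, this means $\beta = \beta^{0}$. In the same way, Part 2 shows that the $K$ partial derivatives of $\mu$ at $\beta^{0}$ are linearly independent. Their Gram matrix is $G$, which is thus positive definite. By \eqref{eq:information}, $G = - \E[\Gamma_{i}^{\prime} \mathbf{m}_{i}(\beta^{0}) S_{i}^{\prime}]$. So $b^{\prime} \Sigma b = 0$ implies $b^{\prime} G = 0$, and $\Sigma$ is positive definite as well.

For each $\beta$, $\E \norm{\bar{\mu}(\beta) - \mu(\beta)}_{\mathcal{H}}^{2} = O(N^{- 1})$, and the same holds for the first derivatives. All these functions are uniformly Lipschitz on the compact set $\mathcal{B}$, so they converge uniformly in probability. Hence $\hat{\beta} \xrightarrow{p} \beta^{0}$. Wpa1, $\hat{\beta}$ satisfies the first-order conditions $\langle \partial \bar{\mu}(\hat{\beta}) / \partial \beta_{l}, \bar{\mu}(\hat{\beta}) \rangle = 0$ for $l \leq K$. Expanding $\bar{\mu}(\hat{\beta})$ around $\beta^{0}$ and using $\norm{\bar{\mu}(\beta^{0})}_{\mathcal{H}} = O_{p}(N^{- 1 / 2})$ gives
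\begin{equation*}
\{G + o_{p}(1)\} \sqrt{N} \, (\hat{\beta} - \beta^{0}) = - \frac{1}{\sqrt{N}} \sum_{i = 1}^{N} \Gamma_{i}^{\prime} \mathbf{m}_{i}(\beta^{0}) + o_{p}(1) \, .
\end{equation*}
The summands are independent, identically distributed, and bounded, and they have mean zero. The central limit theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:large_T}]
In this proof, bounded means bounded by a constant that does not depend on $N$ or $T$. Parts 1 and 2 evaluate all quantities at $\beta^{0}$ and derive the limit of $V_{T}$. Part 3 treats $\tilde{\beta}$.

\proofpart{1} At least one of any $k + 1$ consecutive periods is observed, and $p_{t} q_{t}$ is bounded away from zero. Hence so is $\Omega_{0}$. The left-hand side of \eqref{eq:pilot} is decreasing in $\hat{\alpha}$. Evaluated at $\alpha \pm \eta$ with $\eta > 0$ and divided by $T_{0}$, it equals $T_{0}^{- 1} \sum_{t \leq T_{0}} s_{t} \{p_{t} - g(x_{t}^{\prime} \beta^{0} + \alpha \pm \eta)\} + o_{p}(1)$, because the $s_{t} (y_{t} - p_{t})$ are bounded martingale differences. The leading term is bounded away from zero and has the sign $\mp$. So $\hat{\alpha} \xrightarrow{p} \alpha$ as $T \to \infty$, and Assumption \ref{assumption:long} gives $\hat{\mathfrak{x}} \xrightarrow{p} \mathfrak{x} \coloneqq \Omega_{1} / \Omega_{0}$.

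Let $Q$ and $\hat{Q}$ be the averages of $q_{u}$ and $\hat{q}_{u}$ over $\mathcal{U}$, and let $a_{t} \coloneqq (x_{t} - \hat{\mathfrak{x}}) \, \hat{q}_{t} Q / (q_{t} \hat{Q})$. Since $\hat{q}_{t} / \hat{q}_{u} \leq \exp \abs{(x_{t} - x_{u})^{\prime} \beta^{0}}$, the $a_{t}$ are bounded. Since $\abs{\log(\hat{q}_{t} / q_{t})} \leq \abs{\hat{\alpha} - \alpha}$, we also have $\max_{t} \norm{a_{t} - (x_{t} - \mathfrak{x})} \xrightarrow{p} 0$. From now on, sums over $t$ without limits run from $T_{0} + 1$ to $T_{1}$. By Assumption \ref{assumption:long},
\begin{equation}
\label{eq:limits}
\frac{1}{T} \sum_{t} s_{t} p_{t} q_{t} \, a_{t} \xrightarrow{p} 0 \, , \qquad \frac{1}{T} \sum_{t} s_{t} p_{t} q_{t} \, a_{t} x_{t}^{\prime} \xrightarrow{p} (1 - \epsilon) (\Omega_{2} - \Omega_{1} \Omega_{1}^{\prime} / \Omega_{0}) \, .
\end{equation}
The second limit is the same with $a_{t} a_{t}^{\prime}$ in place of $a_{t} x_{t}^{\prime}$.

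\proofpart{2} Let $\Delta_{1}$ and $\Delta_{0}$ be the averages over $\mathcal{U}$ of $p_{u} - \tilde{y}_{u}$ and $(p_{u} - \tilde{y}_{u}) / (A \xi_{u})$, where $\xi_{u} = \exp(x_{u}^{\prime} \beta^{0})$. Using $p_{t} = A \xi_{t} q_{t}$ for all $t$, the average of $m_{tu}$ over $u \in \mathcal{U}$ is
\begin{equation*}
\frac{s_{t}}{q_{t}} \big\{ Q (y_{t} - p_{t}) + \Delta_{1} \, q_{t} y_{t} + \Delta_{0} \, p_{t} (1 - y_{t}) \big\} \, .
\end{equation*}
Hence $\psi(\beta^{0}) = L + R$, where
\begin{equation*}
L \coloneqq \sum_{t} s_{t} a_{t} (y_{t} - p_{t}) \, , \qquad R \coloneqq \frac{\Delta_{1}}{Q} \sum_{t} s_{t} a_{t} q_{t} y_{t} + \frac{\Delta_{0}}{Q} \sum_{t} s_{t} a_{t} p_{t} (1 - y_{t}) \, .
\end{equation*}
The $a_{t}$ are functions of $(H_{T_{0}}, \alpha, w)$, so $L$ is a sum of bounded martingale differences. By Proposition \ref{proposition:exclusion} (a), the $p_{u} - \tilde{y}_{u}$ are bounded martingale differences along each residue class of $u$ modulo $k + 1$. Since $\abs{\mathcal{U}} / T \to \epsilon$, Burkholder's inequality gives $\E[\Delta_{0}^{4} + \Delta_{1}^{4}] = O(T^{- 2})$ and $\E \norm{L}^{4} = O(T^{2})$. It follows that
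\begin{equation}
\label{eq:fourth}
\E \norm{\psi(\beta^{0})}^{4} = O(T^{2}) \, .
\end{equation}

Each of the two sums in $R$ differs from $\sum_{t} s_{t} p_{t} q_{t} a_{t}$ by a sum of bounded martingale differences. Divided by $T$, each is bounded and, by \eqref{eq:limits}, tends to zero in probability, hence in fourth mean. The Cauchy--Schwarz inequality gives $\E \norm{R}^{2} = o(T)$. Moreover, $\E \norm{S}^{2} = O(T)$, $\E[L L^{\prime}] = \E[\sum_{t} s_{t} p_{t} q_{t} a_{t} a_{t}^{\prime}]$, and $\E[L S^{\prime}] = \E[\sum_{t} s_{t} p_{t} q_{t} a_{t} x_{t}^{\prime}]$. By \eqref{eq:information}, \eqref{eq:limits}, and bounded convergence, both $G_{T}$ and $\Sigma_{T}$ tend to $(1 - \epsilon) W$. This gives the limit of $V_{T}$. Choose $T^{\ast}$ such that $G_{T}^{- 1}$ and $\Sigma_{T}^{- 1}$ exist and are bounded for $T \geq T^{\ast}$.

\proofpart{3} We first show that $\psi(\beta) / T$ and its first two derivatives are bounded on $\mathcal{B}$. By \eqref{eq:pilot},
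\begin{equation*}
\frac{\partial \hat{\alpha}}{\partial \beta} = - \frac{\sum_{t \leq T_{0}} s_{t} \hat{p}_{t} \hat{q}_{t} x_{t}}{1 + \sum_{t \leq T_{0}} s_{t} \hat{p}_{t} \hat{q}_{t}} \, ,
\end{equation*}
which is bounded. The functions $\log g$ and $\log(1 - g)$ have bounded first and second derivatives. So $\log \hat{p}_{t}$ and $\log \hat{q}_{t}$ have bounded first derivatives in $\beta$. Differentiating the last display then shows that $\hat{\alpha}$, and with it $\log \hat{p}_{t}$ and $\log \hat{q}_{t}$, have bounded second derivatives. The bounded ratios $\hat{q}_{t} / \hat{Q}$ and $\hat{\mathfrak{x}}$ therefore have bounded first and second derivatives. So does $m_{tu}(\beta)$, because $k$ is fixed. This proves the claim.

Let $\Psi(\beta) \coloneqq (NT)^{- 1} \sum_{i} \psi_{i}(\beta)$. By Chebyshev's inequality, $\partial \Psi(\beta^{0}) / \partial \beta^{\prime} + G_{T} = O_{p}(N^{- 1 / 2})$ and $\Psi(\beta^{0}) = O_{p}((NT)^{- 1 / 2})$. Because the second derivatives are bounded, there is a fixed closed ball around $\beta^{0}$ on which $\norm{I_{K} + G_{T}^{- 1} \partial \Psi(\beta) / \partial \beta^{\prime}} \leq 1 / 2$ wpa1. Thus, wpa1, $\beta \mapsto \beta + G_{T}^{- 1} \Psi(\beta)$ is a contraction of this ball into itself. Its unique fixed point $\tilde{\beta}$ satisfies $\norm{\tilde{\beta} - \beta^{0}} \leq 2 \norm{G_{T}^{- 1} \Psi(\beta^{0})}$. Expanding $\Psi(\tilde{\beta}) = 0$ around $\beta^{0}$ gives
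\begin{equation*}
\sqrt{NT} \, (\tilde{\beta} - \beta^{0}) = G_{T}^{- 1} \frac{1}{\sqrt{N}} \sum_{i = 1}^{N} \frac{\psi_{i}(\beta^{0})}{\sqrt{T}} + o_{p}(1) \, .
\end{equation*}
The summands are independent, with mean zero, variance $\Sigma_{T}$, and, by \eqref{eq:fourth}, bounded fourth moments. Lyapunov's central limit theorem completes the proof.
\end{proof}

\end{document}
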